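# Error Reduction from Stacked Regressions without Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Klusowski and Tan proved that a penalized stack of nested least-squares fits has smaller risk than the fit selected by AIC or BIC, provided that the errors are Gaussian. We remove the Gaussian assumption without changing either estimator. If the errors are independent with bounded third moments, and successive models are separated by a sufficiently large constant number of dimensions, then stacking dominates selection for every regression function, sample size and number of models. The moment order, the threshold for the shrinkage parameter, and the dependence of the separation on the third moment are all sharp. Our lower bound on the risk reduction accumulates over the models and can be a fixed fraction of the risk. For errors with bounded Stein kernels, we give an explicit separation and allow an estimated variance. This result contains the Gaussian dominance theorem, whose dimension condition we show to be necessary.

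## 1 Introduction

Stacking, due to Wolpert (1992) and Breiman (1996), combines candidate regressions with nonnegative weights learned from the data. In experiments, it usually predicts better than a single selected candidate.

Chen, Klusowski and Tan (2023), henceforth CKT, gave a finite-sample explanation for nested least-squares models. Their stack has a shrinkage parameter $0<\tau<2$. If successive dimensions differ by at least $4/(2-\tau)$, its risk is strictly below that of the model chosen by an information criterion, for every regression function. The proof requires Gaussian errors of known variance. Although their simulations with Laplace errors were favorable, CKT considered it unlikely that a tractable theory could dispense with normality.

Normal approximation does not resolve the matter. The risk difference can be exponentially small for weak signals, and it tends to zero for very strong signals. In both regimes, its sign can depend on rare events.

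In this paper, we prove dominance under a third-moment condition. The errors may be skewed, discrete, heavy-tailed or heteroscedastic. The key observation is that, on the part of the model where the signal is weak, *stacking improves on selection for every realization of the noise*. On the remaining part, selection is the typical outcome and moment bounds suffice. These two arguments cover all signals when

$$
\tau<\tau^*(\lambda)=2\lambda-2\sqrt{\lambda^2-\lambda},
$$

where $\lambda$ is the selection penalty. Above this threshold, dominance fails even for bounded i.i.d. errors and arbitrarily large separations. For AIC the threshold is $4-2\sqrt2\approx1.17$. It always exceeds the value $\tau=1$ used in CKT's experiments.

## 2 Preliminaries

We observe $y_i=f(\mathbf x_i)+\sigma\varepsilon_i$, $i=1,\dots,n$, at fixed design points. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|^2=|\cdot|^2/n$. For a random variable $X$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Set $\theta=\mathbf f/\sigma$ and $Y=\mathbf y/\sigma=\theta+\varepsilon$. The letter $C$ denotes a universal constant that may change from line to line.

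### 2.1 Nested Regression Models

Fix subspaces $\{0\}=\mathcal A_0\subsetneq\mathcal A_1\subsetneq\dots\subsetneq\mathcal A_M\subseteq\mathbb R^n$ of dimensions $d_k$. Let $\hat{\boldsymbol\mu}_k$ be the projection of $\mathbf y$ onto $\mathcal A_k$. Let $P_k$ project onto $\mathcal A_k\cap\mathcal A_{k-1}^\perp$, and put

$$
p_k=d_k-d_{k-1},\qquad p=\min_kp_k,
$$

$$
W_k=|P_kY|^2,\quad B_k=|P_k\theta|^2,\quad N_k=|P_k\varepsilon|^2,\quad v_k=\mathbb EN_k,\quad \zeta_k=\theta^{\mathrm T}P_k\varepsilon .
$$

For an interval $J$ of indices, $P_J$, $p_J$ and $W_J$ denote sums over $J$. Define the nonincreasing sequences

$$
s_k=\min_{i\le k}\max_{j\ge k}\frac{W_{[i,j]}}{p_{[i,j]}},\qquad
\bar s_k=\min_{i\le k}\max_{j\ge k}\frac{\mathbb EW_{[i,j]}}{p_{[i,j]}}. \tag{1}
$$

In CKT's notation, $s_k=1/\hat\gamma_k$. With unit error variances, $\bar s_k-1$ is a monotone version of the local signal-to-noise ratio $B_k/p_k$.

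### 2.2 Error Distributions

Our principal assumption is the following.

**Condition (M).** The $\varepsilon_i$ are independent, with $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2\ge1$ and $\mathbb E|\varepsilon_i|^3\le\kappa$.

Thus the value $\sigma^2$ used by the analyst need only be a lower bound on the error variances. We also consider a smoothness condition that permits dependence.

**Condition (S).** The vector $\varepsilon$ has mean zero, finite variance and a continuous positive density. There is a random symmetric matrix $T$, with $0\prec\nu_-I\preceq T\preceq\nu_+I$, such that
$$\mathbb E[\varepsilon^{\mathrm T}\varphi(\varepsilon)]=\mathbb E\operatorname{tr}(T\nabla\varphi(\varepsilon))$$
for all bounded Lipschitz $\varphi:\mathbb R^n\to\mathbb R^n$.

Such a $T$ is called a Stein kernel. For $\mathcal N(0,\Sigma)$ one can take $T=\Sigma$. Fathi et al. (2022) give non-Gaussian examples.

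## 3 Learning the Stacking Weights

### 3.1 Stacking via Complexity Penalization

For $\tau,\lambda>0$, CKT define $\hat{\mathbf f}_{\rm stack}=\sum_k\hat\alpha_k\hat{\boldsymbol\mu}_k$, where $\hat{\boldsymbol\alpha}$ minimizes

$$
\Big\|\mathbf y-\sum_{k=1}^M\alpha_k\hat{\boldsymbol\mu}_k\Big\|^2+\frac{2\tau\sigma^2}{n}\sum_{k=1}^M\alpha_kd_k+\frac{(\lambda-\tau)_+^2}{\lambda}\frac{\sigma^2}{n}\max\{d_k:\alpha_k\ne0\} \tag{2}
$$

over $\boldsymbol\alpha\ge0$. An empty maximum is zero. Discrete errors can produce ties, in which case we use the solution in Lemma 5.1.

### 3.2 Data-selected Best Single Model

The competitor is $\hat{\mathbf f}_{\rm best}=\hat{\boldsymbol\mu}_{\hat m}$, where $\hat m$ is the smallest minimizer of $\|\mathbf y-\hat{\boldsymbol\mu}_k\|^2+\lambda\sigma^2d_k/n$ over $0\le k\le M$. AIC has $\lambda=2$ and BIC has $\lambda=\log n$. We measure the error reduction by

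$$
\mathcal D=\frac n{\sigma^2}\Big(\|\mathbf f-\hat{\mathbf f}_{\rm best}\|^2-\|\mathbf f-\hat{\mathbf f}_{\rm stack}\|^2\Big),\qquad \mathrm{Gap}=\mathbb E\mathcal D .
$$

## 4 Main Results

For $\lambda\ge\max\{1,\tau\}$, put

$$
\rho=1-\tau+\frac{\tau^2}{4\lambda},\qquad a=\lambda-1+\rho .
$$

Then $\rho>0$ exactly when $\tau<\tau^*(\lambda)$. Let $m_*$ be the largest maximizer of $\sum_{k\le m}(B_k-ap_k)$ over $0\le m\le M$. It is a population analogue of $\hat m$.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. Suppose that (M) holds, that $\lambda\ge\max\{1,\tau\}$ and $0<\tau<\tau^*(\lambda)$, and that*

$$
d_k-d_{k-1}\ge C_0\,\kappa^2/\rho^6\qquad\text{for all }k.
$$

*Then, for every $f$,*

$$
\mathbb E\|\mathbf f-\hat{\mathbf f}_{\rm stack}\|^2\le\mathbb E\|\mathbf f-\hat{\mathbf f}_{\rm best}\|^2-\frac{\tau\rho}{2}\,\frac{\sigma^2}{n}\sum_{k\le m_*}\frac{d_k-d_{k-1}}{\bar s_k}. \tag{3}
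$$

*Moreover, the stacked model has strictly smaller risk unless both estimators are almost surely zero.*

The exception is unavoidable, since with bounded errors and a weak signal the null model may always be selected. There is no condition on leverages, on $M$, or on $d_M/n$. Since $\rho\ge1-\tau$, for fixed $\tau<1$ a single constant separation works for all $\lambda\ge1$, including BIC as $n$ grows.

**Remark 1 (Size of the reduction).** Suppose the error variances equal one. Then $\bar s_k\ge1$ and $\sum_kp_k(\bar s_k-1)\le|\theta|^2$, so Cauchy–Schwarz gives, for $m\ge1$,

$$
\sum_{k\le m}\frac{p_k}{\bar s_k}\ge\frac{d_m^2}{d_m+n\|\mathbf f\|^2/\sigma^2}. \tag{4}
$$

CKT's lower bound is a multiple of the right side at $m=1$. The sum in (3) can be far larger. For example, let $\mathbf f\in\mathcal A_M$ and $B_k=\lambda p_k$ for all $k$. Their expression tends to zero as $d_M$ grows with $d_1$ fixed, whereas (3) gives $\mathrm{Gap}\ge\tau\rho d_M/(2+2\lambda)$. In the same units, the risk of selection is at most $(1+\sqrt\lambda)^2d_M$, because $\|\hat{\boldsymbol\mu}_M-\hat{\boldsymbol\mu}_{\hat m}\|^2\le\lambda\sigma^2d_M/n$. Stacking therefore removes a fixed fraction of the risk.

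**Remark 2 (A correction).** The bound must account for selection of the null model. Theorem 4.1 of CKT states that $\mathrm{Gap}\ge C\tau(2-\tau)d_1^2/(d_1+|\theta|^2)$ for every $f$, but this cannot hold as written. With Gaussian errors, $f=0$, $M=1$ and $\lambda=2$,
$$\mathrm{Gap}\le\mathbb E[W_1\mathbf 1(W_1>2d_1)]\to0\qquad(d_1\to\infty).$$
Their derivation overlooks the event $\hat m=0$. Their strict dominance statement is unaffected, and (5) below gives a valid Gaussian bound.

### 4.1 Sharpness of the Conditions

**Theorem 4.2.** *Let $\lambda\ge\max\{1,\tau\}$, $M=1$ and $n=d_1=d$. In each statement, the errors are i.i.d. with mean zero and variance one.*

1. *If $\tau>\tau^*(\lambda)$, there is a two-point error law such that, for every $d$, $\mathrm{Gap}<0$ for some $f$.*
2. *There is a symmetric error law with finite absolute moments of every order less than three such that, for every $d$, $\tau$ and $\lambda$, $\mathrm{Gap}<0$ for some $f$.*
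3. *If $d\le\tau\kappa^2/(12\lambda)$, there is a symmetric error law with $\mathbb E|\varepsilon_i|^3=\kappa$ such that $\mathrm{Gap}<0$ for some $f$.*

Hence the threshold $\tau^*(\lambda)$, the moment order three, and the factor $\kappa^2$ in Theorem 4.1 cannot be improved.

### 4.2 Explicit Separations and Estimated Variance

Under (S), small explicit separations suffice for every $\lambda>0$.

**Theorem 4.3.** *Assume (S). In both estimators, replace $\sigma^2$ by $\hat\sigma^2=w\sigma^2$, where $w>0$ is independent of $\hat{\boldsymbol\mu}_M$ and $\mathbb Ew^2<\infty$. If*

$$
\omega:=2\nu_--\tau\frac{\mathbb Ew^2}{\mathbb Ew}-\frac{2(\nu_-+\nu_+)}{p}\ge0,
$$

*then $\mathrm{Gap}>0$ for every $f$ and every $\lambda>0$.*

*For standard Gaussian errors and $w=1$, so that $\omega=2-\tau-4/p$, the following also hold.*

1. *If $\omega\ge0$, then for a universal constant $C_1$,*
$$
\mathrm{Gap}\ge\frac{\tau\omega}{5}\sum_{k=1}^M\frac{p_k}{\bar s_k}\,\mathbf 1\Big(\sqrt{\bar s_k}\ge\sqrt{\max\{\lambda,\tau\}}+C_1\Big). \tag{5}
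$$
2. *If $\omega<0$, then for every sufficiently large $\lambda$ there is an $f$ with $\mathrm{Gap}<0$.*

In the Gaussian case with known variance, $\omega\ge0$ is exactly CKT's condition. Their Remark 2 asks whether a separation of three dimensions is necessary. Part 2 shows that it is, if dominance is to hold for all penalties as in their theorem. For a Gaussian residual variance estimate with $w\sim\chi^2_r/r$, our condition becomes $(2-\tau-2\tau/r)p\ge4$.

### 4.3 Connections to James–Stein Shrinkage

When $M=1$, selection is a preliminary-test estimator, and stacking multiplies it by a James–Stein factor. The Gaussian comparison goes back to Sclove, Morris and Radhakrishnan (1972). Arashi, Saleh and Tabatabaey (2012) study related comparisons for elliptical errors. Shinozaki (1984) and Fathi et al. (2022) show that shrinkage improves on the unshrunk observation for other non-Gaussian laws. We take the two-sided kernel bound in (S) from Theorem 3.1 of the latter paper. Those two works concern smooth shrinkage rules, whereas both of our estimators jump at the selection boundaries.

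The case $M=1$, $n=d$ also explains the threshold $\tau^*(\lambda)$. On the selection event $|Y|^2>\lambda d$, shrinkage helps exactly when $2Y^{\mathrm T}\varepsilon>\tau d$. Since $Y^{\mathrm T}\varepsilon\ge|Y|(|Y|-|\theta|)$, this is automatic when $|\theta|^2\le ad$. On the other hand, selection is typical when $|\theta|^2/d$ exceeds $\lambda-1$. These two ranges overlap by the amount $a-(\lambda-1)=\rho$.

## 5 Reduction to Isotonic Regression

The sequence $s$ is the nonincreasing isotonic regression of $W_k/p_k$ with weights $p_k$. Call its maximal intervals of constancy *blocks*. We use the following standard facts (Barlow et al., 1972, Chapter 1). The minimum and maximum in (1) can be interchanged. The sum of $W_k-p_ks_k$ is zero over a block, and nonpositive over every initial segment of a block. Summation by parts then gives

$$
\sum_ku_kW_k\le\sum_ku_kp_ks_k\quad\text{if $u$ is nonincreasing within each block,} \tag{6}
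$$

with equality if $u$ is constant on blocks. The same facts hold for $\bar s$ and $\mathbb EW_k=B_k+v_k$.

The representation in the next lemma is due to CKT. We include a proof that covers ties. Related isotonic reductions appear in Beran and Dümbgen (1998) and Peng (2023).

**Lemma 5.1.** *For every $Y$, we have $\hat m=\#\{k:s_k>\lambda\}$, and a solution of (2) is given by*

$$
\hat{\mathbf f}_{\rm stack}=\sum_{k:\,s_k>\max\{\lambda,\tau\}}(1-\tau/s_k)P_k\mathbf y .
$$

*Let $H(s)=\min\{1,\tau/s\}\mathbf 1(s>\lambda)$ and $G=\sum_kH(s_k)P_kY$. Then*

$$
\mathcal D=2\varepsilon^{\mathrm T}G-|G|^2,\qquad |G|^2\le\tau\sum_kp_kH(s_k)\le\tau d_M. \tag{7}
$$

*If $\tau\le\lambda$, then $\mathcal D=\tau\sum_kh_kZ_k$, where $Z_k=2Y^{\mathrm T}P_k\varepsilon-\tau p_k$, and $h_k$ equals $1/s_k$ if $s_k>\lambda$ and zero otherwise.*

The next lemma is deterministic. It eliminates all models beyond $m_*$, so we never need to estimate the probability of selecting them. Define

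$$
c=1-\frac{\tau}{2\lambda},\qquad V_k=(2-c)W_k-\frac{B_k}{c}-\tau p_k,\qquad S_k=\max\{s_k,\lambda\}.
$$

**Lemma 5.2.** *Let $\lambda\ge\max\{1,\tau\}$. For every $Y$ and every $0\le m\le m_*$,*

$$
\frac{\mathcal D}{\tau}\ge\sum_{k\le m}\big(h_kZ_k-2p_k\mathbf 1(s_k\le\lambda)\big)+\sum_{m<k\le m_*}\frac{V_k}{S_k}. \tag{8}
$$

*The inequality is strict if $\hat m>m_*$.*

The last lemma shows that $\sqrt{s_k}$ is stable, uniformly in the signal and the number of models.

**Lemma 5.3.** *Under (M), the variable $\delta_k=|\sqrt{s_k}-\sqrt{\bar s_k}|$ satisfies $\mathbb E\delta_k^3\le C\kappa/\sqrt p$. Also, $\mathbb E|N_k-v_k|^{3/2}\le C\kappa p_k$.*

## 6 Relationship to Aggregation and Oracle Inequalities

Non-Gaussian errors are common in the model averaging literature, but the benchmarks there differ from ours. Peng (2025) proves oracle inequalities for Mallows averaging under fourth moments. Such inequalities have positive remainder terms, so they do not determine the sign of $\mathrm{Gap}$ at every $f$.

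Peng and Yang (2022) and Cui and Yang (2026) determine when oracle averaging substantially improves on oracle selection. The latter paper uses a population isotonic partition and attributes the gain to signal components near the noise level. Such components also contribute the most per dimension to (3). Our bound applies to the two data-driven estimators themselves, at every sample size.

## 7 Discussion and Conclusion

The dominance of stacking over selection does not depend on an exact Gaussian identity. For well-separated nested models it holds under three moments, at the necessary cost of lowering the threshold for $\tau$ from $2$ to $\tau^*(\lambda)$.

We have not evaluated $C_0$, and our proof would give a large value. We do not claim that the exponent of $\rho$ is optimal, and the boundary case $\tau=\tau^*(\lambda)$ remains open. So do variance estimation under (M) alone and out-of-sample risk under a random design.

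## Appendix A. Proofs

### Proof of Lemma 5.1

Put $q_k=\sum_{j\ge k}\alpha_j$ and $\xi=(\lambda-\tau)_+^2/\lambda$. Up to an additive constant, $n/\sigma^2$ times (2) equals

$$
\sum_k\big[-(2q_k-q_k^2)W_k+2\tau p_kq_k+\xi p_k\mathbf 1(q_k>0)\big],\qquad q_1\ge\dots\ge q_M\ge0.
$$

Replacing $q_k$ by $\min\{q_k,1\}$ does not increase this, so assume $q_k\le1$. By (6), replacing $W_k$ by $p_ks_k$ gives a lower bound, which is exact when $q$ is constant on blocks.

Minimize this lower bound term by term. If $s_k\le\tau$, zero is optimal. Otherwise the best positive value is $q_k=1-\tau/s_k$. It contributes $p_k[\xi-(s_k-\tau)^2/s_k]$, which is negative exactly when $s_k>\lambda$. The resulting $q$ is nonincreasing and constant on blocks, so it solves (2).

Similarly, $\hat m$ is the smallest maximizer of $\sum_{k\le m}(W_k-\lambda p_k)$, and this sum is at most $\sum_{k\le m}p_k(s_k-\lambda)$. The smallest maximizer of the upper bound is $\#\{k:s_k>\lambda\}$, and equality holds there. This identifies $\hat m$.

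Consequently $\hat{\mathbf f}_{\rm best}-\hat{\mathbf f}_{\rm stack}=\sigma G\in\mathcal A_{\hat m}$, and expanding the square gives the identity in (7). By (6), $|G|^2=\sum_kH(s_k)^2p_ks_k$. Finally, $sH(s)^2\le\tau H(s)$, with equality when $\tau\le\lambda$. ∎

### Proof of Lemma 5.2

Let $b_k=B_k/c+\tau p_k>0$, so that $V_k=(2-c)W_k-b_k$. Since $a=c^2\lambda$, direct expansion gives

$$
Z_k-V_k=\frac{|P_k(cY-\theta)|^2}{c}\ge0,\qquad b_k=(2-c)\lambda p_k+\frac{B_k-ap_k}{c}. \tag{9}
$$

Hence

$$
\frac{\mathcal D}\tau\ge\sum_{k\le m}h_kZ_k+\sum_{m<k\le\hat m}\frac{V_k}{S_k}. \tag{10}
$$

Suppose first that $\hat m>m_*$, and let $J=(m_*,\hat m]$. Applying (6) with $u_k=-h_k\mathbf 1(k>m_*)$ gives $\sum_JW_k/s_k\ge p_J$. The definition of $m_*$ gives $\sum_J(B_k-ap_k)\le0$. Since $s_k>\lambda$ on $J$, (9) yields

$$
\sum_J\frac{b_k}{s_k}<\sum_J\frac{b_k}\lambda\le(2-c)p_J .
$$

Thus $\sum_JV_k/S_k>0$, and (10) implies (8) with strict inequality.

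Now suppose that $\hat m\le m_*$. Let $j=\max\{m,\hat m\}$ and $J=(j,m_*]$. The definition of $m_*$ gives $\sum_J(B_k-ap_k)\ge0$. The definition of $\hat m$ gives $\sum_{\hat m<k\le m_*}(W_k-\lambda p_k)\le0$, and so
$$\sum_J(W_k-\lambda p_k)\le\lambda\sum_{\hat m<k\le j}p_k.$$
Since $S_k=\lambda$ on $J$, (9) implies

$$
\sum_J\frac{V_k}{S_k}\le(2-c)\sum_{\hat m<k\le j}p_k\le2\sum_{k\le m}p_k\mathbf 1(s_k\le\lambda).
$$

Together with (10), this proves (8). ∎

### Proof of Lemma 5.3

For independent centered variables $X_i$, the inequalities of von Bahr and Esseen (1965) and Rosenthal (1970) state, respectively, that

$$
\mathbb E\Big|\sum X_i\Big|^{3/2}\le2\sum\mathbb E|X_i|^{3/2},\qquad
\mathbb E\Big|\sum X_i\Big|^3\le C\Big[\sum\mathbb E|X_i|^3+\Big(\sum\mathbb EX_i^2\Big)^{3/2}\Big].
$$

The second gives $\mathbb E|u^{\mathrm T}\varepsilon|^3\le C\kappa$ for $|u|\le1$. For an orthogonal projection $P$ of rank $d$, we also have

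$$
\mathbb E\big|\varepsilon^{\mathrm T}P\varepsilon-\mathbb E\varepsilon^{\mathrm T}P\varepsilon\big|^{3/2}\le C\kappa d. \tag{11}
$$

Indeed, the first inequality handles the diagonal part, because $\sum_iP_{ii}^{3/2}\le d$. The off-diagonal part has variance at most $2\kappa^{4/3}d$, so its absolute moment of order $3/2$ is at most $2\kappa d$. This proves (11), and with it the claim about $N_k$.

For an interval $J$, define

$$
\Delta_J=\frac{|\sqrt{W_J}-\sqrt{\mathbb EW_J}|}{\sqrt{p_J}},\qquad X_J=\sum_{k\in J}(N_k-v_k).
$$

Let $u_J=P_J\theta/|P_J\theta|$, or zero if $P_J\theta=0$. Then $W_J=|P_J\theta|^2+|P_J\varepsilon|^2+2|P_J\theta|\,u_J^{\mathrm T}\varepsilon$. Comparing both square roots in $\Delta_J$ with $(|P_J\theta|^2+|P_J\varepsilon|^2)^{1/2}$ gives

$$
\Delta_J\le\sqrt{|X_J|/p_J}+2|u_J^{\mathrm T}\varepsilon|/\sqrt{p_J}. \tag{12}
$$

Consider a deterministic chain of nonempty intervals $J_1\subsetneq J_2\subsetneq\cdots$, so that $p_{J_l}\ge lp$. For the linear terms,

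$$
\mathbb E\max_l\frac{|u_{J_l}^{\mathrm T}\varepsilon|^3}{p_{J_l}^{3/2}}\le C\kappa\sum_{l\ge1}(lp)^{-3/2}\le C\kappa p^{-3/2}.
$$

For the quadratic terms we use the dyadic argument of Rademacher and Menshov, which does not require independent increments. Fix $r\ge1$. The indices $l$ with $p_{J_l}<2^rp$ are smaller than $2^r$. Each corresponding $X_{J_l}$ is a sum of increments over dyadic ranges of indices, with at most one range of each length $1,2,\dots,2^{r-1}$.

Increments of a given length correspond to projections of total rank at most $2^rp$. By (11), the maximum of their absolute values has $L^{3/2}$ norm at most $(C\kappa2^rp)^{2/3}$. Sum over the $r$ lengths, and then over the ranges $2^{r-1}p\le p_{J_l}<2^rp$, to obtain

$$
\mathbb E\max_l\Big(\frac{|X_{J_l}|}{p_{J_l}}\Big)^{3/2}\le\sum_{r\ge1}\frac{r^{3/2}\,C\kappa2^rp}{(2^{r-1}p)^{3/2}}\le\frac{C\kappa}{\sqrt p}.
$$

By (12), $\mathbb E\max_l\Delta_{J_l}^3\le C\kappa/\sqrt p$.

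Finally, let $i_0$ attain the outer minimum in the min–max formula for $\bar s_k$, and let $j_0$ attain the outer maximum in its max–min formula. Using these indices in the two formulas for $s_k$ gives

$$
-\max_{i\le k}\Delta_{[i,j_0]}\le\sqrt{s_k}-\sqrt{\bar s_k}\le\max_{j\ge k}\Delta_{[i_0,j]} .
$$

Each maximum runs over a deterministic chain, which completes the proof. ∎

### Proof of Theorem 4.1

**Step 1: Preparations.** Since $\tau\le\lambda$, we have $0<\rho\le1-3\tau/4$. Hence $\rho<1$, $\tau<4/3$ and $1/2\le c<1$. Put $\chi=(1-c)^2/c$. Direct calculation gives

$$
\chi\lambda\le\tau/2<2/3,\qquad 2-c-\tau-\chi a=(2-c)\rho, \tag{13}
$$

$$
Z_k=2N_k+2\zeta_k-\tau p_k,\qquad V_k=(2-c)(N_k+2\zeta_k)-\chi B_k-\tau p_k. \tag{14}
$$

For $k\le m_*$, take $j=m_*$ in the max–min formula for $\bar s_k$. The definition of $m_*$ and the bound $v_l\ge p_l$ then give $\bar s_k\ge a+1>\lambda$.

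Let $m$ be the number of $k\le m_*$ with $\bar s_k>(1+\rho/2)\lambda$. Set

$$
I_1=[1,m],\qquad I_2=(m,m_*],\qquad \Gamma_j=\sum_{k\in I_j}\frac{v_k}{\bar s_k}.
$$

Each nonempty $I_j$ begins at the start of a block of $\bar s$. The population version of (6) therefore gives

$$
\sum_{I_j}\frac{B_k+v_k}{\bar s_k^{\,r}}\le\sum_{I_j}\frac{p_k}{\bar s_k^{\,r-1}},\qquad r=1,2. \tag{15}
$$

Write $t_k=\sqrt{\bar s_k}\ge1$ and $\beta=\max_k\|\delta_k\|_3$. By Lemma 5.3, taking $C_0\ge1$,

$$
\beta\le CC_0^{-1/6}\rho,\qquad \|N_k\|_{3/2}\le v_k+C(\kappa p_k)^{2/3}\le Cv_k. \tag{16}
$$

Let $U_k=N_k+p_k+B_k/\bar s_k$. We have $2|\zeta_k|\le t_kN_k+B_k/t_k$, and on $I_2$, (13) gives $\chi\le1/\bar s_k$. Thus (14) implies

$$
|Z_k|\le3t_kU_k\quad(k\in I_1),\qquad |V_k|\le3t_kU_k\quad(k\in I_2). \tag{17}
$$

Hölder's inequality, (16), and (15) with $r=2$ yield

$$
\sum_{I_j}\frac{\mathbb E[\delta_kU_k]}{\bar s_k}\le C\beta\,\Gamma_j. \tag{18}
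$$

We will also use the elementary bound

$$
|x^{-2}-t^{-2}|\le6|x-t|/t^3\qquad(x\ge t/2>0). \tag{19}
$$

**Step 2: Models near the selection threshold.** On $I_2$ we have $\bar s_k-1\le a+\rho\lambda/2$. So (15) with $r=1$ gives
$$\sum_{I_2}\frac{B_k}{\bar s_k}\le\Big(a+\frac{\rho\lambda}2\Big)\sum_{I_2}\frac{p_k}{\bar s_k}.$$
By (13) and (14),

$$
\sum_{I_2}\frac{\mathbb EV_k}{\bar s_k}\ge\sum_{I_2}\frac{(2-c)(v_k-p_k)+\big((2-c)\rho-\rho/3\big)p_k}{\bar s_k}\ge\frac{2\rho}3\Gamma_2.
$$

On $I_2$ we also have $\sqrt{S_k}\ge\sqrt\lambda\ge t_k/2$. Moreover $|\sqrt{S_k}-t_k|\le\delta_k$, because $t_k>\sqrt\lambda$. Hence (19) gives $|1/S_k-1/\bar s_k|\le6\delta_k/t_k^3$. Using (17) and (18),

$$
\mathbb E\sum_{I_2}\frac{V_k}{S_k}\ge\Big(\frac{2\rho}3-C\beta\Big)\Gamma_2. \tag{20}
$$

**Step 3: Models above the threshold.** On $I_1$,
$$\sqrt\lambda\le(1+\rho/2)^{-1/2}t_k\le(1-\rho/6)t_k.$$
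Thus $s_k\le\lambda$ implies $\delta_k\ge\rho t_k/6$, and Markov's inequality gives

$$
\sum_{I_1}p_k\,\mathbb P(s_k\le\lambda)\le36(\beta/\rho)^2\,\Gamma_1. \tag{21}
$$

Let $E_k=\{\lambda<s_k<\bar s_k/4\}$. This is the event that a component is selected although the noise has cancelled much of its signal. On $E_k$, we have $\delta_k>t_k/2$. For every outcome,

$$
\big|h_k\mathbf 1(E_k^c)-1/\bar s_k\big|\le\frac{6\delta_k}{\rho\,t_k^3}.
$$

Indeed, if $s_k\le\lambda$ or $E_k$ occurs, the left side equals $t_k^{-2}$ and $\delta_k\ge\rho t_k/6$. Otherwise (19) applies. Since $\mathbb EZ_k=2v_k-\tau p_k\ge2v_k/3$, (17) and (18) give

$$
\mathbb E\sum_{I_1}\mathbf 1(E_k^c)h_kZ_k\ge\Big(\frac23-\frac{C\beta}\rho\Big)\Gamma_1. \tag{22}
$$

**Step 4: Cancellation of the signal.** By Cauchy–Schwarz, $|Z_k|\le t_kW_k+N_k/t_k+2p_k$. Within a block of $s$, the value $s_k$ is constant and $t_k$ is nonincreasing. Therefore the weights $u_k=\mathbf 1(k\le m)\mathbf 1(E_k)t_kh_k$ are nonincreasing within each block. Applying (6), then $h_k\le1$, and then $\delta_k>t_k/2$ on $E_k$, we obtain

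$$
\sum_{I_1}\mathbf 1(E_k)h_k|Z_k|\le\sum_{I_1}\mathbf 1(E_k)\Big(3t_kp_k+\frac{N_k}{t_k}\Big)\le\sum_{I_1}\frac{24p_k\delta_k^3+2N_k\delta_k}{\bar s_k}.
$$

By (18), the expectation is at most $C(\beta^3+\beta)\Gamma_1$.

**Step 5: Conclusion.** Substituting this bound and (20)–(22) into Lemma 5.2 gives

$$
\frac{\mathrm{Gap}}\tau\ge\Big(\frac23-\frac{C\beta}\rho-\frac{C\beta^2}{\rho^2}-C\beta^3\Big)\Gamma_1+\Big(\frac{2\rho}3-C\beta\Big)\Gamma_2 .
$$

By (16), a sufficiently large universal $C_0$ makes the right side at least $\rho(\Gamma_1+\Gamma_2)/2$. Since $v_k\ge p_k$, this proves (3), and it gives $\mathrm{Gap}>0$ when $m_*\ge1$.

If $m_*=0$, Lemma 5.2 shows that $\mathcal D>0$ whenever $\hat m\ge1$. Both estimators vanish when $\hat m=0$. This proves the last assertion. ∎

### Proof of Theorem 4.2

Let $g(y)=y/|y|^2$ if $|y|^2>\lambda d$, and $g(y)=0$ otherwise. By (7),

$$
\mathcal D=\tau d\,\big(2\varepsilon^{\mathrm T}g(Y)-\tau d\,|g(Y)|^2\big).
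$$

**Part 1.** Put $u_0=\tau/(2\sqrt\lambda)$. The inequality $\rho<0$ says that $u_0+1/u_0<2\sqrt\lambda$. Choose $0<u<u_0$ with $u+1/u<2\sqrt\lambda$. Let $\varepsilon_i$ equal $u$ with probability $1/(1+u^2)$, and $-1/u$ otherwise.

Take $\theta_i=t-u$ for all $i$, so that $Y_i\in\{t,\ t-u-1/u\}$. Since $|\sqrt\lambda-u-1/u|<\sqrt\lambda$, we can choose $t>\sqrt\lambda$ so close to $\sqrt\lambda$ that

$$
2tu<\tau,\qquad (d-1)t^2+(t-u-1/u)^2<\lambda d .
$$

Then $|Y|^2>\lambda d$ exactly when every $\varepsilon_i$ equals $u$. On that event $\mathcal D=\tau d(2tu-\tau)/t^2<0$, and elsewhere $\mathcal D=0$.

**Part 2.** Give each of the points $\pm2^j$, $j\ge1$, mass $j8^{-j}/4$, and put the remaining mass at zero. This law has variance one and the stated moments. Let $r=\sqrt{2\lambda d}$, $x=2^j\ge2r$ and $\theta=(x+r,0,\dots,0)$. Since $\mathbb E\varepsilon=0$,

$$
\mathbb E[\varepsilon^{\mathrm T}g(Y)]=\mathbb E\big[\varepsilon^{\mathrm T}(g(Y)-g(\theta))\big].
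$$

If $\varepsilon_1\ne-x$, then $|Y|\ge x/2\ge r$, and so
$$|g(Y)-g(\theta)|=\frac{|\varepsilon|}{|Y||\theta|}\le\frac{2|\varepsilon|}{x^2}.$$
If $\varepsilon_1=-x$, then with $Q=\sum_{i\ge2}\varepsilon_i^2$,

$$
\varepsilon^{\mathrm T}(g(Y)-g(\theta))=\frac{Q-rx}{r^2+Q}+\frac x{x+r}\le2-\frac{rx}{r^2+Q}.
$$

Independence and Jensen's inequality now give

$$
\mathbb E[\varepsilon^{\mathrm T}g(Y)]\le\frac{2d}{x^2}+\frac j{4x^3}\Big(2-\frac{rx}{r^2+d}\Big).
$$

This is negative for large $j$, and hence so is $\mathrm{Gap}$.

**Part 3.** Give each of $\pm\kappa$ mass $1/(2\kappa^2)$, and put the remaining mass at zero. Choose $|\theta|^2=2\lambda d$. When $\varepsilon=0$, we have $\mathcal D=-\tau^2d/(2\lambda)$. For every outcome, $\varepsilon^{\mathrm T}g(Y)=(Y-\theta)^{\mathrm T}g(Y)\le1+\sqrt2$, so $\mathcal D\le5\tau d$. Since $\mathbb P(\varepsilon\ne0)\le d/\kappa^2\le\tau/(12\lambda)\le1/12$,

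$$
\mathrm{Gap}\le\frac{\tau^2d}\lambda\Big(\frac5{12}-\frac{11}{24}\Big)<0. \qquad ∎
$$

### Proof of Theorem 4.3

**Known variance.** First let $w=1$. For $\eta>0$, let $\phi_\eta$ be zero up to $\lambda$, one beyond $\lambda+\eta$, and linear in between. Define

$$
H_\eta(s)=\min\{1,\tau/s\}\phi_\eta(s),\qquad G_\eta=\sum_kH_\eta(s_k)P_kY .
$$

As a function of $Y$, the map $G_\eta$ is locally Lipschitz, and $|G_\eta|^2\le\tau d_M$. Outside a Lebesgue null set, the interval averages $W_J/p_J$ are distinct, nonzero and away from the kinks of $H_\eta$. There the blocks are locally constant. Writing $s_J=W_J/p_J$ and $e_J=P_JY/|P_JY|$, we have

$$
\nabla G_\eta=\sum_{\text{blocks }J}\big[H_\eta(s_J)P_J+2s_JH_\eta'(s_J)\,e_Je_J^{\mathrm T}\big].
$$

This derivative is bounded, so $G_\eta$ is Lipschitz and (S) applies. Observe that

$$
sH_\eta'(s)\ge-H_\eta(s)+\min\{s,\tau\}\phi_\eta'(s),\qquad
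\operatorname{tr}\big(T(P_J-2e_Je_J^{\mathrm T})\big)\ge\nu_-(p_J-1)-\nu_+ .
$$

The terms containing $\phi_\eta'$ are nonnegative. Keep only the one from the first block, and use $p_J\ge p$, to obtain

$$
\mathbb E[\varepsilon^{\mathrm T}G_\eta]\ge\Big(\nu_--\frac{\nu_-+\nu_+}p\Big)\mathbb E\sum_kp_kH_\eta(s_k)+2\nu_-\min\{\lambda,\tau\}\,\frac{\mathbb P(\lambda<s_1<\lambda+\eta)}\eta .
$$

The function $\sqrt{s_1}=\max_j|P_{[1,j]}Y|/\sqrt{d_j}$ is a norm on $\mathcal A_M$. Its shell $\{\lambda<s_1<\lambda+\eta\}$ therefore has volume proportional to $(\lambda+\eta)^{d_M/2}-\lambda^{d_M/2}$. The density of $P_{[1,M]}Y$ is bounded away from zero on compact sets. Hence the last term has a positive lower limit as $\eta\downarrow0$. Dominated convergence and (7) give

$$
\mathrm{Gap}>\Big(2\nu_--\tau-\frac{2(\nu_-+\nu_+)}p\Big)\,\mathbb E\sum_kp_kH(s_k). \tag{23}
$$

This holds for all $\tau,\lambda>0$, whatever the sign of the coefficient.

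**Estimated variance.** The variable $\mathcal D$ depends only on $w$ and $\hat{\boldsymbol\mu}_M$. By independence, (23) applies conditionally on $w$, with $(\tau,\lambda)$ replaced by $(w\tau,w\lambda)$. The expectation on its right side becomes

$$
\psi(w)=\sum_kp_k\,\mathbb E\big[\min\{1,w\tau/s_k\}\mathbf 1(s_k>w\lambda)\,\big|\,w\big].
$$

The function $\psi(w)/w$ is nonincreasing. Chebyshev's association inequality, applied under the size-biased law of $w$, gives
$$\mathbb E[w\psi(w)]\le\frac{\mathbb Ew^2}{\mathbb Ew}\,\mathbb E\psi(w).$$
Thus $\mathrm{Gap}>\omega\,\mathbb E\psi(w)\ge0$.

**Part 1.** For standard Gaussian errors, Lemma 5.3 gives $\|\delta_k\|_3\le C_1/2$ with a universal $C_1$. So $\delta_k<C_1$ with probability at least $7/8$. On that event, an index $k$ counted in (5) satisfies $\max\{\lambda,\tau\}<s_k\le4\bar s_k$. Hence $\mathbb EH(s_k)\ge7\tau/(32\bar s_k)$, and (23) implies (5).

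**Part 2.** Choose $j$ with $(2-\tau)p_j<4$. Take $B_k=p_k\lambda^{2+j-k}$ for $k\le j$, and $B_k=0$ for $k>j$. Let $\lambda\to\infty$ with $\tau$, $n$ and the subspaces fixed.

On the event $|\varepsilon|^2\le\lambda$, we have $W_k\le\lambda$ for $k>j$, and $W_k=B_k(1+o(1))$ uniformly for $k\le j$. For large $\lambda$, it follows that $\hat m=j$ and $s_k=W_k/p_k$ for $k\le j$. On this event, $\mathcal D=\tau\sum_{k\le j}p_kZ_k/W_k$. Expanding $W_k=B_k+2\zeta_k+N_k$ gives

$$
\frac{Z_k}{W_k}=\frac{2\zeta_k+2N_k-\tau p_k}{B_k}-\frac{4\zeta_k^2}{B_k^2}+O\Big(\frac{1+|\varepsilon|^4}{B_k^{3/2}}\Big).
$$

By (7) and the Gaussian tail bound, the complementary event contributes an exponentially small amount to the expectations of $\mathcal D$ and of the terms on the right. Since $\mathbb E\zeta_k=0$, $\mathbb E\zeta_k^2=B_k$ and $\mathbb EN_k=p_k$, we conclude that

$$
\mathrm{Gap}=\tau\,\frac{(2-\tau)p_j-4}{\lambda^2}+O(\lambda^{-3}),
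$$

which is negative for large $\lambda$. ∎
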